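\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage[round,comma]{natbib}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\pr}{\textup{pr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{A short proof of the hyperplane characterization of extremal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

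\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Wan's theorem that the tail of an asymptotically dependent random vector, thresholded by its component mean, splits into an exponential variable along the diagonal and an independent profile on the orthogonal hyperplane. No spectral or generator representation is used as input. Comparing two thresholds yields one product formula, from which the limit, the law of the profile and its moment condition are read off. The same formula reduces the Gaussianity of the H\"usler-Reiss profile, in every rank, to the tail estimate for a univariate normal variable.
\end{abstract}

\section{Introduction}

Let $\bX=(X_1,\ldots,X_d)$ be a random vector in a multivariate domain of attraction, with marginals on the exponential scale and asymptotically dependent components. The main theorem of \cite{W2024} states that
\begin{equation}\label{eq:main}
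	\bX-r\one\ \big|\ \{\bar X\ge r\}\ \overset{d}\to\ E\one+\bU,\quad r\to\infty,
\end{equation}
where $\bar X$ is the component mean, $E$ is an $\text{Exp}(1)$ variable, and the {\it profile random vector} $\bU$ is independent of $E$ and lies in the hyperplane $\one^\perp$. The profiles that occur are exactly those with $\EE\{e^{\max(\bU)}\}<\infty$. For the H\"usler-Reiss model the profile is Gaussian, a fact that Wan also credits to unpublished work of J.~Segers from 2019. The literature offers two routes to these results.
\begin{enumerate}
\item
	{\bf Spectral representation}: \cite{W2024} starts from the decomposition of the tail with respect to the maximum \citep[Theorem~7]{RSW2018}, and converts it into a decomposition with respect to the mean. The Gaussian profile comes from a density formula of \cite{HES2025}, followed by an approximation argument for models of lower rank. Limits for general homogeneous thresholding functionals were obtained by \cite{DR2015}; on their scale, \eqref{eq:main} corresponds to the geometric mean.
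\item
	{\bf Exponent measure and generator}: \cite{HRSE2026} start from the homogeneous exponent measure and its representation by a generator. They decompose the limit law on half-spaces and describe the profile as a tilted and projected generator. The H\"usler-Reiss case is then short, once the model is known to have a Gaussian generator.
\end{enumerate}

In this paper, we work from the definition of the tail limit $\bZ$ and import neither representation. Writing $\bZ=\bar Z\one+\bT$, we show in a few lines that
$$
	\pr(\bar Z\in dt,\ \bT\in d\bu)=\mathds{1}_{\{t>-\max(\bu)\}}\,e^{-t}\,dt\,\rho(d\bu)
$$
for a finite measure $\rho$ on $\one^\perp$. The reason is that both sides scale alike under diagonal shifts, and every point can be shifted into the half-space $\{t>0\}$.

This simplifies the theory in two places. First, the assertions about $\bU$ no longer need separate calculations. Restricting the formula to $t\ge0$ gives \eqref{eq:main}, and integrating out $t$ gives both the law of $\bU$ and its moment condition. The spectral representation becomes a corollary. Second, the formula shows that the probabilities of half-spaces form the moment generating function of $\bU$. For a Gaussian array these are univariate normal tail probabilities, so the H\"usler-Reiss profile is found without a density, a generator or a distinction between ranks.

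The statements proved here are known, and the passage from threshold stability to a polar factorization is classical, see \cite{FdH2014} and \cite{DR2015}. Our contribution is the shorter route. Remarks~\ref{rem:product} and~\ref{rem:hr} give the closest precedents for its two steps. Numbered references to \cite{W2024} follow the arXiv version.

\subsection*{Notation}

For $\bx\in\RR^d$, let $\max(\bx)$ be its largest entry and $\bar x$ the average of its entries. Inequalities, maxima and minima between vectors are read entry by entry. With $\one=(1,\ldots,1)$, the matrix $P=I-\one\one^T/d$ projects onto $\one^\perp=\{\bx:\bar x=0\}$, so that $\bx=\bar x\one+P\bx$. We use the open sets
$$
	H=\{\bx\in\RR^d:\bar x>0\}\ \subseteq\ L=\{\bx\in\RR^d:\max(\bx)>0\}.
$$
All sets and functions are Borel. Expectation is written $\EE$, and $E$ is an $\text{Exp}(1)$ variable independent of $\bU$ and $\bT$.

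\section{Background on threshold exceedances}\label{sec:background}

We adopt the setting of \cite{W2024}.

\begin{definition}
A random vector $\bX$ in $\RR^d$ belongs to the class $\mathcal X$ if
$$
	\pr\{\bX-\log(n)\one\le\bx\}^n\to G(\bx),\quad \bx\in\RR^d,
$$
for a distribution function $G$ with marginals $G_k(x)=\exp\{-e^{-(x-m_k)}\}$, $m_k\in\RR$.
\end{definition}

The function $V=-\log G$ is finite, positive and continuous. Taking logarithms and using monotonicity in $r$, the convergence is equivalent to
\begin{equation}\label{eq:V}
	e^r\,\pr(\bX-r\one\not\le\bx)\to V(\bx),\quad r\to\infty.
\end{equation}
Every random vector $\bY$ satisfies $\pr(\bY\le\bz,\ \bY\in L)=\pr(\bY\not\le\bz\wedge\zero)-\pr(\bY\not\le\bz)$. Hence $\bX-r\one$, given $\max(\bX)>r$, converges in distribution to the vector $\bZ$ in $[-\infty,\infty)^d$ with
\begin{equation}\label{eq:Z}
	\pr(\bZ\le\bz)=\frac{V(\bz\wedge\zero)-V(\bz)}{V(\zero)},\quad \bz\in\RR^d.
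\end{equation}
This is the {\it standardized multivariate generalized Pareto distribution} of $\bX$ \citep{RT2006}.

\begin{definition}
The components of $\bX\in\mathcal X$ are asymptotically dependent if $\bZ\in\RR^d$ almost surely, that is, if \eqref{eq:Z} tends to $0$ whenever one coordinate $z_k$ tends to $-\infty$.
\end{definition}

In that case $\bZ\in L$ almost surely, since \eqref{eq:Z} vanishes at $\bz=\zero$. The convergence to $\bZ$ can then be written as
\begin{equation}\label{eq:test}
	e^r\,\EE\{g(\bX-r\one)\}\to V(\zero)\,\EE\{g(\bZ)\}
\end{equation}
for every bounded $g$ that vanishes on $\{\max(\bx)<0\}$ and is almost surely continuous at $\bZ$. The boundary of $L$ contributes nothing here, because $e^r\pr\{\max(\bX)=r\}\to0$ by \eqref{eq:V} and the continuity of $V$.

\section{Diagonal coordinates and profile random vectors}\label{sec:profile}

\subsection{Diagonal coordinates}

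In the coordinates $\bz=t\one+\bu$ with $t\in\RR$ and $\bu\in\one^\perp$, a change of threshold moves $t$ and leaves $\bu$ fixed. The set $L$ becomes $\{t>-\max(\bu)\}$. The next proposition is the only structural fact that we need.

\begin{proposition}\label{prop:product}
Let $\bX\in\mathcal X$ have asymptotically dependent components, and put $\bT=P\bZ$. There is a finite measure $\rho$ on $\one^\perp$ such that
\begin{equation}\label{eq:product}
	\pr(\bar Z\in dt,\ \bT\in d\bu)=\mathds{1}_{\{t>-\max(\bu)\}}\,e^{-t}\,dt\,\rho(d\bu).
\end{equation}
\end{proposition}

\begin{remark}\label{rem:product}
Formula \eqref{eq:product} is a generator representation with the generator placed on a hyperplane. Such formulas have been derived from a given generator by \citet[equation~(9)]{KSdH2009}, for a coordinate hyperplane, and by \citet[Corollary~3.4]{HRSE2026}. Here it is proved first, from \eqref{eq:test} alone.
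\end{remark}

\subsection{Profile random vectors}

We can now state the main theorem. It comprises Propositions~3.1, 3.3 and~3.9 and Corollary~3.5 of \cite{W2024}. Let $\mathcal U$ be the class of random vectors $\bU$ in $\one^\perp$ with $\EE\{e^{\max(\bU)}\}<\infty$.

\begin{proposition}[Main theorem]\label{prop:main}
In {\rm(i)} and {\rm(ii)}, let $\bX\in\mathcal X$ have asymptotically dependent components.
\begin{enumerate}
\item[\rm(i)]
	The probability $p=\pr(\bar Z\ge0)$ is positive, and there is a random vector $\bU$ in $\one^\perp$ such that, as $r\to\infty$,
	$$
		\bX-r\one\ \big|\ \{\bar X\ge r\}\ \overset{d}\to\ \bZ\ \big|\ \{\bar Z\ge0\}\ \overset{d}=\ E\one+\bU.
	$$
	The same holds with strict inequalities.
\item[\rm(ii)]
	The laws of $\bT$ and $\bU$ are related by
	\begin{equation}\label{eq:tilt}
		\pr(\bT\in d\bu)=p\,e^{\max(\bu)}\,\pr(\bU\in d\bu).
	\end{equation}
	In particular, $\bU\overset{d}=\bT\mid\{\max(\bT)\le E\}$ and $p=\EE\{e^{-\max(\bT)}\}=1/\EE\{e^{\max(\bU)}\}$, so that $\bU\in\mathcal U$. The laws of $\bZ$ and $\bU$ determine each other.
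\item[\rm(iii)]
	Conversely, for every $\bU\in\mathcal U$, the vector $\bX=E\one+\bU$ belongs to $\mathcal X$, has asymptotically dependent components, and has profile $\bU$.
\end{enumerate}
\end{proposition}

The spectral representation and the other links between $\bT$ and $\bU$ follow at once.

\begin{corollary}\label{cor:links}
Let $\bZ$, $\bT$, $\bU$ and $p$ be as in Proposition~\ref{prop:main}{\rm(i)--(ii)}.
\begin{enumerate}
\item[\rm(a)] The variable $\max(\bZ)$ is $\text{Exp}(1)$ and independent of $\bS=\bZ-\max(\bZ)\one$.
\item[\rm(b)] The vectors $\bT$ and $\bU$ have the same conditional law given their maximum, and $\pr\{\max(\bT)\in ds\}=p\,e^s\,\pr\{\max(\bU)\in ds\}$.
\item[\rm(c)] As $r\to\infty$, $\bU\mid\{\max(\bU)\ge r-E\}\overset{d}\to\bT$.
\end{enumerate}
\end{corollary}

Part (c) is Corollary~3.8 of \cite{W2024}. Part (b) gives Corollary~3.7 of that paper and, after an integration by parts, its Proposition~3.6.

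\section{The H\"usler-Reiss profile}\label{sec:hr}

Let $\Gamma$ be a variogram, that is, $\Gamma_{jk}=\EE(W_j-W_k)^2$ for a centered and possibly degenerate Gaussian vector $\mathbf W$. Let $\bX^{(n)}\sim N(\zero,\Sigma^{(n)})$, where the correlation matrices $\Sigma^{(n)}$ satisfy $4\log(n)(\one\one^T-\Sigma^{(n)})\to\Gamma$. Let $b_n$ solve $b_n=n\phi(b_n)$, with $\phi$ the standard normal density.\footnote{The arXiv version of \cite{W2024} prints these two conditions without the factors $4$ and $n$. We use the standard normalization, which is the one that matches the covariance stated there.} Since $b_n^2\sim2\log n$,
\begin{equation}\label{eq:array}
	b_n^2\,(\one\one^T-\Sigma^{(n)})\to\Gamma/2.
\end{equation}
Put $\bY_n=b_n(\bX^{(n)}-b_n\one)$. As in \cite{W2024}, the {\it H\"usler-Reiss model} is defined by the limit
\begin{equation}\label{eq:hrdef}
	\pr(\bY_n\le\bx)^n\to G_\Gamma(\bx),\quad\bx\in\RR^d,
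\end{equation}
which is max-stable with standard Gumbel marginals \citep{HR1989,K2011}. A vector with distribution function $G_\Gamma$ therefore lies in $\mathcal X$ with $G=G_\Gamma$, and its profile is the profile of the model. We use no formula for $G_\Gamma$ in proving the following result, which is Proposition~5.1 of \cite{W2024}.

\begin{proposition}\label{prop:hr}
For every variogram $\Gamma$, the H\"usler-Reiss model has asymptotically dependent components and profile $\bU\sim N(\boldsymbol\mu,\Sigma)$, where
$$
	\Sigma=-\tfrac12P\Gamma P,\qquad \boldsymbol\mu=-\tfrac12P\,\textup{diag}(\Sigma).
$$
\end{proposition}

\begin{remark}\label{rem:hr}
The proof computes the mass of the half-space $\{\ba^T\bz>0\}$ in two ways. Its value $\exp(-\ba^T\Gamma\ba/4)$, and its expression as an exponential moment of a generator, appear in \citet[Lemma~4.1]{HRSE2026}, where the Gaussian generator is already available. We go in the opposite direction, obtaining the value from the array and deducing Gaussianity from it. The use of Laplace transforms on the simplex to identify an exponent measure appears in \citet[Proposition~6]{KSdH2009}. The regression on one coordinate, which we need only to exclude mass at $-\infty$, goes back at least to \cite{HR1989}.
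\end{remark}

\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Fix $s\ge0$. If $g$ is bounded, continuous and zero outside $L$, then so is $g(\cdot-s\one)$. We can thus evaluate the limit of $e^r\,\EE[g\{\bX-(r+s)\one\}]$ by \eqref{eq:test} at threshold $r$ or at threshold $r+s$. The two answers give $\EE\{g(\bZ-s\one)\}=e^{-s}\,\EE\{g(\bZ)\}$. Such functions determine a finite measure on the open set $L$, so
\begin{equation}\label{eq:shift}
	\pr(\bZ\in A+s\one)=e^{-s}\,\pr(\bZ\in A),\quad A\subseteq L.
\end{equation}

Set $\rho(B)=\pr(\bar Z>0,\ \bT\in B)$, and let $\Lambda$ be the measure $e^{-t}\,dt\,\rho(d\bu)$ on the whole of $\RR^d$. Taking $A=\{\bar z>0,\ P\bz\in B\}$ in \eqref{eq:shift} gives
$$
	\pr(\bar Z>s,\ \bT\in B)=e^{-s}\rho(B),\quad s\ge0,
$$
so the law of $\bZ$ agrees with $\Lambda$ on $H$. Now let $A\subseteq L\cap\{\bar z>-s\}$. Then $A+s\one\subseteq H$, and
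$$
	\pr(\bZ\in A)=e^s\,\pr(\bZ\in A+s\one)=e^s\Lambda(A+s\one)=\Lambda(A).
$$
Letting $s\to\infty$ shows that the two measures agree on $L$. Since $\bZ\in L$ almost surely, this is \eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(i) The measure $\rho$ is nonzero because \eqref{eq:product} has total mass one. Let $\bU$ have law $\rho/\rho(\one^\perp)$. By \eqref{eq:product}, $\pr(\bar Z=0)=0$, and on $\{t>0\}$ the law of $(\bar Z,\bT)$ is the product $e^{-t}\,dt\,\rho(d\bu)$. Hence $p=\rho(\one^\perp)>0$ and $\bZ\mid\{\bar Z\ge0\}\overset d=E\one+\bU$. For bounded continuous $f$, apply \eqref{eq:test} to $f(\bz)\mathds 1_{\{\bar z\ge0\}}$ and to $\mathds 1_{\{\bar z\ge0\}}$, and divide:
$$
	\EE\{f(\bX-r\one)\mid\bar X\ge r\}\to\EE\{f(\bZ)\mid\bar Z\ge0\}.
$$
The argument is the same with $\mathds 1_{\{\bar z>0\}}$.

(ii) Integrating \eqref{eq:product} over $t$ gives $\pr(\bT\in d\bu)=e^{\max(\bu)}\rho(d\bu)$, which is \eqref{eq:tilt}. Equivalently,
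$$
	p\,\pr(\bU\in d\bu)=e^{-\max(\bu)}\,\pr(\bT\in d\bu)=\pr\{\bT\in d\bu,\ \max(\bT)\le E\}.
$$
Taking total masses here and in \eqref{eq:tilt} gives the two expressions for $p$. The law of $\bU$ thus determines $p$, hence $\rho$, hence the law of $\bZ$. The reverse direction is contained in (i).

(iii) For $\bX=E\one+\bU$, monotone convergence gives
\begin{equation}\label{eq:converse}
	e^r\,\pr(\bX-r\one\not\le\bx)=\EE\big[\min\{e^r,e^{\max(\bU-\bx)}\}\big]\to\EE\{e^{\max(\bU-\bx)}\}=:V(\bx)<\infty.
\end{equation}
By dominated convergence, $e^{-V}$ is continuous and has Gumbel marginals with $m_k=\log\EE(e^{U_k})$, so $\bX\in\mathcal X$. The numerator of \eqref{eq:Z} equals $\EE[\{e^{\max(\bU)}-e^{\max(\bU-\bz)}\}_+]$. It tends to $0$ as any $z_k\to-\infty$, again by dominated convergence, so the components are asymptotically dependent. Finally, $\bar X=E$, so $\bX-r\one$ given $\bar X\ge r$ has the law of $E\one+\bU$ for every $r\ge0$.
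\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:links}]
(a) The substitution $m=t+\max(\bu)$ turns \eqref{eq:product} into $\mathds 1_{\{m>0\}}e^{-m}\,dm\,\pr(\bT\in d\bu)$, and $\bS=\bT-\max(\bT)\one$ is a function of $\bT$. (b) The density in \eqref{eq:tilt} is positive and depends on $\bu$ only through $\max(\bu)$. (c) As in \eqref{eq:converse},
$$
	e^r\,\pr\{\bU\in B,\ \max(\bU)\ge r-E\}\to\EE\big[e^{\max(\bU)}\mathds 1_{\{\bU\in B\}}\big]=\pr(\bT\in B)/p.
$$
Divide by the case $B=\one^\perp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hr}]
By \eqref{eq:hrdef}, $n\,\pr(\bY_n\not\le\bx)\to V(\bx)=-\log G_\Gamma(\bx)$. The reasoning of Section~\ref{sec:background} therefore applies with $n$ and $\bY_n$ in place of $e^r$ and $\bX-r\one$.

We first check asymptotic dependence. For indices $j,k$, put $c=\Sigma^{(n)}_{jk}$, which is positive for large $n$. The variable $D_{njk}=Y_{nk}-cY_{nj}$ is normal and independent of $Y_{nj}$. Its mean $-b_n^2(1-c)$ and variance $b_n^2(1-c^2)$ are bounded in $n$ by \eqref{eq:array}. Since $Y_{nk}\ge D_{njk}$ when $Y_{nj}>0$,
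$$
	\pr\{Y_{nk}\le z\mid\max(\bY_n)>0\}\le\sum_{j=1}^d\pr(Y_{nk}\le z\mid Y_{nj}>0)\le\sum_{j=1}^d\pr(D_{njk}\le z).
$$
The bound tends to $0$ as $z\to-\infty$, uniformly in $n$. Thus $\bZ\in\RR^d$ almost surely.

Now let $\ba\ge\zero$ with $\ba^T\one=1$. The half-space $\{\ba^T\bz>0\}=\{t>-\ba^T\bu\}$ lies in $L$, and its boundary is null by \eqref{eq:product}. So \eqref{eq:test} and \eqref{eq:product} give
$$
	n\,\pr(\ba^T\bY_n>0)\to V(\zero)\,\pr(\ba^T\bZ>0)=V(\zero)\,p\,\EE(e^{\ba^T\bU}).
$$
On the other hand, $\ba^T\bX^{(n)}\sim N(0,\sigma_n^2)$, where $b_n^2(1-\sigma_n^2)\to\ba^T\Gamma\ba/2$ by \eqref{eq:array}, and in particular $\sigma_n\to1$. The normal tail estimate $1-\Phi(x)\sim\phi(x)/x$ and the relation $n=b_n/\phi(b_n)$ give
$$
	n\,\pr(\ba^T\bY_n>0)=n\{1-\Phi(b_n/\sigma_n)\}\sim\frac{\phi(b_n/\sigma_n)}{\phi(b_n)}\to\exp(-\ba^T\Gamma\ba/4).
$$
Equate the two limits at $\ba=\one/d+\bv$, with $\bv\in\one^\perp$ small, and divide by the case $\bv=\zero$. As $\ba^T\bU=\bv^T\bU$,
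\begin{equation}\label{eq:mgf}
	\EE(e^{\bv^T\bU})=\exp\Big(-\frac{\bv^T\Gamma\one}{2d}-\frac{\bv^T\Gamma\bv}{4}\Big).
\end{equation}
The matrix $\Sigma=-P\Gamma P/2$ is the covariance of $P\mathbf W$, so $\Gamma_{jk}=\Sigma_{jj}+\Sigma_{kk}-2\Sigma_{jk}$ and $\Sigma\one=\zero$. Hence $\bv^T\Gamma\one/d=\bv^T\textup{diag}(\Sigma)$, and the exponent in \eqref{eq:mgf} equals $\bv^T\boldsymbol\mu+\bv^T\Sigma\bv/2$. A law on $\one^\perp$ is determined by its moment generating function near the origin, so $\bU\sim N(\boldsymbol\mu,\Sigma)$.
\end{proof}

\end{document}
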